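# TWO AVERAGES SUFFICE: A SHORT PROOF OF THE END-TO-END BOUND FOR SELECTIVE EULER–HEUN CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FixUp-FM improves a finished Euler run by replacing some of its steps with Heun steps. We give a short, self-contained proof of its main guarantee, the end-to-end defect decomposition. After scaling, an Euler defect and a velocity difference quotient are two averages of the same Lipschitz function, even when they come from different states and adjacent intervals. One comparison of these averages and one error recursion prove the theorem, with no restriction on step ratios, selected intervals, or velocity estimates. The proof also shows that one of the four terms in the original bound can be deleted. The same comparison yields near-oracle selection and the fixed-budget guarantees, including second-order agreement with an exact-velocity rerun.

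## 1 INTRODUCTION

A flow-matching sampler solves an ordinary differential equation whose right-hand side is expensive to evaluate. The paper *Patch the Path* (Anonymous, 2026), cited below as PtP, introduces FixUp-FM to improve an Euler solution after it has been computed. The method scores intervals from the stored velocities, applies Heun where the scores are largest, and estimates the velocities at the displaced states.

We take the main theorem of PtP to be its Theorem 3. It bounds the endpoint error in terms of the scores left uncorrected, a grid remainder, the displacements, and the velocity errors. We also prove the two guarantees announced in its abstract, namely near-oracle selection and agreement with an ideal rerun.

The difficulty is that scores, corrections, and the exact solution belong to three different trajectories. In addition, the last score is borrowed from the preceding interval. PtP connects these objects in stages. It expands the flow and the Euler stage, analyzes the last interval separately, and transfers both estimates to the corrected trajectory. It then passes through an exact-stage Heun step and transports the local errors by the exact flow (its Appendices B.1, B.2, F.1, and F.2).

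Our proof rests on the observation that **a defect and a difference quotient can be compared directly, wherever they are based**. Both are averages of one Lipschitz function, so their distance is controlled by the distance between the points being averaged. We can therefore compare every score and every correction with the defect of the exact solution itself.

This has three consequences. **(1) One local estimate.** A single computation replaces the separate arguments for interior scores, the terminal score, transfer between trajectories, and the local order of Heun's method. **(2) A shorter proof of a stronger bound.** The main theorem follows from one recursion, without a stability estimate for the exact flow, and its displacement term is redundant. **(3) Rerun agreement without a rerun analysis.** The ideal rerun satisfies the same displacement bound as FixUp-FM, so their agreement is a triangle inequality.

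## 2 Related work

**Analysis of FixUp-FM.** The algorithm and the original statements are due to PtP, which contains the only earlier proof that we know. We retain three of its elementary steps: the Lipschitz bound for an inexact starting velocity (its equation F.7), the top-$K$ comparison (B.3–B.4), and the displacement recursion (F.3). Each is proved again here. Its results on minimum-norm propagation, affine fields, and anytime continuation are neither used nor reproved.

**Classical error propagation.** Hairer et al. (1993, Section II.3) describe two ways to accumulate local errors: along exact solutions, or along numerical steps as in the work of Cauchy and Runge. PtP takes the first route and we take the second. That device, the integral form of Taylor's remainder, and the use of the Euler–Heun difference as an error estimate are all classical. The general convergence theorems take local error bounds as input. Our simplification lies in how those bounds are obtained from scores recorded on another trajectory.

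**Sampling with reused velocities.** Ye et al. (2026) bound the propagation of cache-reuse errors through an Euler sampler. Masoud et al. (2026) re-integrate skipped steps once the next velocity is available, which for Euler amounts to a Heun step. The bound considered here instead concerns a finished run in which an arbitrary subset of steps is corrected.

## 3 Method: comparing two averages

Consider $\dot x=f(x,t)$ on a grid $0=t_0<\dots<t_a=1$, where $a\ge2$, $h_k=t_{k+1}-t_k$, and $h_{\max}=\max_kh_k$. As in PtP, $f$ is $C^2$ on a fixed compact neighborhood of the trajectories under comparison (Appendix A). The letter $C$ denotes constants independent of the grid and the selected set.

### 3.1 Reference scores and corrected runs

The *reference trajectory* is the Euler solution $\bar x_{k+1}=\bar x_k+h_k\bar v_k$, with $\bar v_k=f(\bar x_k,t_k)$. Let $x^\star$ be the exact solution from $\bar x_0$, and let $\Phi_{t,h}$ be the exact flow from time $t$ to time $t+h$. Define the Euler defect and the velocity difference quotient by

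$$\tau_k(y):=\Phi_{t_k,h_k}(y)-y-h_kf(y,t_k),\qquad \sigma_j(x,v):=\frac{f(x+h_jv,t_{j+1})-v}{h_j}.\tag{1}$$

With $k':=\min\{k,a-2\}$, the interior and terminal reference corrections of PtP, and their scores, are

$$\widetilde d_k:=\frac{h_k^2}{2}\sigma_{k'}(\bar x_{k'},\bar v_{k'})=\frac{h_k^2}{2h_{k'}}(\bar v_{k'+1}-\bar v_{k'}),\qquad s_k:=\|\widetilde d_k\|.\tag{2}$$

Given $S\subseteq\{0,\dots,a-1\}$ and arbitrary vectors $v_0,\dots,v_{a-1}$, a *run on $S$* starts at $x_0=\bar x_0$ and satisfies

$$x_{k+1}=x_k+h_kv_k+\mathbf 1_{\{k\in S\}}u_{k+1},\qquad u_{k+1}:=\frac{h_k^2}{2}\sigma_k(x_k,v_k).\tag{3}$$

This is a Heun step on $S$ and an Euler step elsewhere, with starting velocity $v_k$. Its displacement and velocity error are

$$\delta_k:=x_k-\bar x_k,\qquad \eta_k:=\|f(x_k,t_k)-v_k\|.$$

FixUp-FM is the run in which $S$ indexes the $K$ largest scores and $v_k=\bar v_k+B_k^\star\delta_k$. The matrices $B_k^\star$ are computed from the reference trajectory, and their form plays no role below. The stored endpoint velocity that the algorithm reuses is exactly the value required by (3). The *ideal rerun* $x^{\mathrm{ideal}(S)}$ is the run with $v_k=f(x_k,t_k)$.

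Finally, write

$$\rho_k:=h_k^3+\mathbf 1_{\{k=a-1\}}h_{a-1}^2h_{a-2},\qquad \mathcal R_3:=\sum_{k=0}^{a-1}\rho_k.$$

Thus $\rho_k\le2h_{\max}^3$ and $\mathcal R_3\le2h_{\max}^2$.

### 3.2 Defects at an arbitrary base point

All the differential calculus in this paper is contained in the next lemma.

**Lemma 1 (Local comparison).** For every run, every $0\le k<a$, and every state $y$,

$$\|\tau_k(y)\|\le Ch_k^2,\tag{4}$$

$$\|\tau_k(y)-\widetilde d_k\|\le C\big(\rho_k+h_k^2\|y-\bar x_k\|\big),\tag{5}$$

$$\|\tau_k(y)-u_{k+1}\|\le C\big(h_k^3+h_k^2\|y-x_k\|+h_k\eta_k\big).\tag{6}$$

The proof is in Appendix B. The three results that follow correspond to the three choices $y=\bar x_k$, $y=x^\star(t_k)$, and $y=x_k$.

### 3.3 Defect-based selection

The first choice recovers Theorem 1 of PtP. Let $s_{(1)}\ge\dots\ge s_{(a)}$ be the ordered scores.

**Theorem 1 (Defect consistency and near-oracle selection).** For every $k$, we have $\|\tau_k(\bar x_k)-\widetilde d_k\|\le C\rho_k$. If $S$ indexes the $K\ge1$ largest scores, then

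$$\sum_{k\notin S}\|\tau_k(\bar x_k)\|\le\min_{|A|=K}\sum_{k\notin A}\|\tau_k(\bar x_k)\|+C\min\{\mathcal R_3,Kh_{\max}^3\}.\tag{7}$$

When also $K<a$ and $s_{(K)}-s_{(K+1)}>2\max_k\big|\|\tau_k(\bar x_k)\|-s_k\big|$, the $K$ largest reference defects are exactly those indexed by $S$ (Appendix C).

## 4 Numerical analysis

### 4.1 End-to-end accuracy

The exact solution, sampled on the grid, is an Euler trajectory that receives the correction $\tau_k(x^\star(t_k))$ at each step. By (6), a selected step supplies almost this correction. By (5), the correction omitted at an unselected step has size close to $s_k$. Summing the discrepancies gives the main theorem.

**Theorem 2 (End-to-end defect decomposition).** For every $S$ and every run on $S$,

$$\max_{0\le m\le a}\|x^\star(t_m)-x_m\|\le C\left[\sum_{k\notin S}\|\widetilde d_k\|+\mathcal R_3+\sum_{k\notin S}h_k^2\|\delta_k\|+\sum_{k=0}^{a-1}h_k\eta_k\right].\tag{8}$$

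The constant does not depend on the vectors $v_k$. Moreover, (8) remains true with the term $\sum_{k\notin S}h_k^2\|\delta_k\|$ deleted.

Applied to FixUp-FM at $m=a$, inequality (8) is Theorem 3 of PtP. No bound on $B_k^\star$ or on $K$ is assumed. Among sets of size $K$, the top-$K$ set minimizes the first sum by definition. If all intervals are selected and $\max_k\eta_k=O(h_{\max}^2)$, the error is $O(h_{\max}^2)$. The complete proof consists of Appendices A, B, and D.1.

### 4.2 Fixed-budget consistency

The remaining guarantees require bounded propagation, which we use in the form

$$\|v_k-\bar v_k\|\le M_B\|\delta_k\|\qquad(0\le k<a).\tag{9}$$

This follows from the assumption $\max_k\|B_k^\star\|_2\le M_B$ of PtP. Constants may now also depend on $M_B$, but still not on $K$.

**Corollary 1 (Fixed-budget consistency).** Let a run on $S$ satisfy (9), with $|S|=K\ge1$, and put $Q_S:=\sum_{k\in S}h_k^2$. Then

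$$\max_k\|\delta_k\|+\max_k\eta_k+\max_k\|x_k-x_k^{\mathrm{ideal}(S)}\|\le CQ_S\le CKh_{\max}^2,\tag{10}$$

$$\max_k\|\tau_k(x_k)-\widetilde d_k\|\le C_{\mathrm{cur}}h_{\max}^3,\qquad \max_{k\in S}\|u_{k+1}-\widetilde d_k\|\le CKh_{\max}^3.\tag{11}$$

Suppose further that $S$ indexes the $K$ largest scores. Then $\sum_{k\notin S}\|\tau_k(x_k)\|$ exceeds $\min_{|A|=K}\sum_{k\notin A}\|\tau_k(x_k)\|$ by at most $2KC_{\mathrm{cur}}h_{\max}^3$. If $K<a$ and $s_{(K)}-s_{(K+1)}>2C_{\mathrm{cur}}h_{\max}^3$, then $S$ is the unique minimizer.

This contains Corollary 1 of PtP, the selection statements following it, and its equation (16). The proof (Appendix D.2) places both runs within $CQ_S$ of the reference trajectory. In particular, the uncorrected Euler trajectory also agrees with the ideal rerun to second order for fixed $K$. This rate alone therefore does not distinguish propagation rules. The third-order affine result of PtP is a separate and finer statement.

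## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. The proofs have not been machine-checked.

## A Assumptions and notation

**Regularity.** We use the standing assumption of PtP. A compact set $\Omega\subset\mathbb R^d$, independent of the grid, contains the states, stage points, and exact solution arcs being compared. The field $f$ is $C^2$ on an open set $U\supset\Omega\times[0,1]$. Norms are Euclidean.

Multiply $f$ by a fixed smooth cutoff that has compact support in $U$ and equals one near $\Omega\times[0,1]$. This changes none of the quantities in Theorems 1 and 2 or Corollary 1. We may thus assume that $f$ and its first derivatives are bounded and globally Lipschitz, and Lemma 1 refers to this field. Let $L$ be a Lipschitz constant of $f$. Apart from the stated dependence on $M_B$, all constants depend only on these bounds.

**Summing a recursion.** For nonnegative $e_k$, $b_k$, and $\Lambda$, with $e_0=0$,

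$$e_{k+1}\le(1+\Lambda h_k)e_k+b_k\ \text{ for all }k\quad\Longrightarrow\quad\max_me_m\le\exp(\Lambda)\sum_kb_k.\tag{A.1}$$

Indeed, unrolling the recursion multiplies each $b_k$ by at most $\prod_j(1+\Lambda h_j)\le\exp(\Lambda)$, since $\sum_jh_j=1$.

## B Proof of Lemma 1

For state–time points $p$ and $q$, put

$$G(p,q):=J_xf(p)\,f(q)+\partial_tf(p).$$

This function is bounded and Lipschitz. Fix $j\in\{k,k'\}$ and a state $x$, and let $v=f(x,t_j)$. For $0\le\theta\le1$, parametrize the exact arc from $y$ and the Euler segment from $x$ by

$$p_\theta=\big(\Phi_{t_k,\theta h_k}(y),\,t_k+\theta h_k\big),\qquad q_\theta=\big(x+\theta h_jv,\,t_j+\theta h_j\big).$$

The exact arc has second time derivative $G(p_\theta,p_\theta)$, while $\frac{d}{d\theta}f(q_\theta)=h_jG(q_\theta,q_0)$. Integrating twice along the arc and once along the segment gives

$$\frac{2}{h_k^2}\tau_k(y)=\int_0^1G(p_\theta,p_\theta)\,2(1-\theta)\,d\theta,\qquad \sigma_j(x,v)=\int_0^1G(q_\theta,q_0)\,d\theta.\tag{B.1}$$

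Both integrals are averages, because their weights are nonnegative and have total mass one. The first proves (4).

Since $f$ is bounded and $|t_k-t_j|\le h_j$, every $p_\theta$ and $q_\theta$ is within $C(h_j+h_k)+\|x-y\|$ of $p_0$. Both averages are therefore within a constant times this distance of $G(p_0,p_0)$. Hence

$$\Big\|\tau_k(y)-\frac{h_k^2}{2}\sigma_j\big(x,f(x,t_j)\big)\Big\|\le Ch_k^2\big(h_j+h_k+\|x-y\|\big).\tag{B.2}$$

For (5), take $j=k'$ and $x=\bar x_{k'}$, and use $\|\bar x_{k'}-\bar x_k\|\le Ch_{k'}$ and $h_k^2(h_{k'}+h_k)\le2\rho_k$.

For (6), take $j=k$ and $x=x_k$. By (1), replacing $f(x_k,t_k)$ with $v_k$ changes $\sigma_k$ by at most $(1+Lh_k)\eta_k/h_k$, which adds at most $Ch_k\eta_k$ to (B.2). ∎

## C Proof of Theorem 1

The consistency bound is (5) at $y=\bar x_k$.

For selection, let $b_0,\dots,b_{a-1}$ be any real numbers and put $\epsilon_k=|b_k-s_k|$. If $|A|=K$, then $\sum_{k\in A}s_k\le\sum_{k\in S}s_k$, so

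$$\begin{aligned}\sum_{k\notin S}b_k-\sum_{k\notin A}b_k&=\sum_{k\in A}b_k-\sum_{k\in S}b_k\\&\le\sum_{k\in A}\epsilon_k+\sum_{k\in S}\epsilon_k\le2\min\Big\{\sum_k\epsilon_k,\ K\max_k\epsilon_k\Big\}.\end{aligned}\tag{C.1}$$

Also, for $i\in S$ and $j\notin S$,

$$b_i-b_j\ge s_{(K)}-s_{(K+1)}-2\max_k\epsilon_k.\tag{C.2}$$

Take $b_k=\|\tau_k(\bar x_k)\|$, for which $\epsilon_k\le C\rho_k$. Then (C.1) gives (7), and (C.2) gives the margin statement. ∎

## D End-to-end analysis

### D.1 Proof of Theorem 2

Put $z_k=x^\star(t_k)$ and $e_k=\|z_k-x_k\|$, so that $e_0=0$. By (1), $z_{k+1}=z_k+h_kf(z_k,t_k)+\tau_k(z_k)$. Subtracting (3) yields

$$e_{k+1}\le(1+Lh_k)e_k+h_k\eta_k+\big\|\tau_k(z_k)-\mathbf 1_{\{k\in S\}}u_{k+1}\big\|.\tag{D.1}$$

By Lemma 1 at $y=z_k$, the last term is at most

$$\begin{cases}C\big(\rho_k+h_k^2e_k+h_k\eta_k\big),&k\in S,\\[2pt] s_k+C\big(\rho_k+h_k^2\|z_k-\bar x_k\|\big),&k\notin S.\end{cases}\tag{D.2}$$

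Insert $\|z_k-\bar x_k\|\le e_k+\|\delta_k\|$ and $h_k^2e_k\le h_ke_k$, and apply (A.1). This proves (8).

**Deleting the displacement term.** The reference trajectory is itself a run, with $S=\emptyset$ and $\eta_k=0$. For that run, (D.1), (4), and (A.1) give $\max_k\|z_k-\bar x_k\|\le C\sum_jh_j^2$. By Cauchy–Schwarz,

$$\sum_kh_k^2\|z_k-\bar x_k\|\le C\Big(\sum_kh_k^2\Big)^2\le C\Big(\sum_kh_k\Big)\Big(\sum_kh_k^3\Big)\le C\mathcal R_3.$$

Now apply (A.1) to (D.1)–(D.2) for the given run, leaving $\|z_k-\bar x_k\|$ unsplit. Its total contribution is absorbed by $\mathcal R_3$, and no displacement term arises. ∎

### D.2 Proof of Corollary 1

Condition (9) gives $\eta_k\le(L+M_B)\|\delta_k\|$. Equations (4) and (6) at $y=x_k$ give $\|u_{k+1}\|\le C(h_k^2+h_k\eta_k)$. Since $\delta_{k+1}=\delta_k+h_k(v_k-\bar v_k)+\mathbf 1_{\{k\in S\}}u_{k+1}$, it follows that

$$\|\delta_{k+1}\|\le(1+Ch_k)\|\delta_k\|+C\,\mathbf 1_{\{k\in S\}}h_k^2.$$

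By (A.1), $\max_k\|\delta_k\|\le CQ_S$, and hence $\max_k\eta_k\le CQ_S$.

The ideal rerun satisfies (9) with $L$ in place of $M_B$. It therefore also stays within $CQ_S$ of the reference trajectory, and the triangle inequality completes (10).

Next apply Lemma 1 at $y=x_k$. Since $Q_S\le h_{\max}$, equation (5) gives the first bound in (11). Since $Q_S\le Kh_{\max}^2$, equation (6) gives $\|\tau_k(x_k)-u_{k+1}\|\le CKh_{\max}^3$. Adding these two estimates gives the second bound in (11).

The selection statements are (C.1) and (C.2) with $b_k=\|\tau_k(x_k)\|$, for which $\epsilon_k\le C_{\mathrm{cur}}h_{\max}^3$. ∎
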